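# Covariance Projected Spectral Clustering: A Short Proof of the Risk Upper Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the recovery of latent classes from high-dimensional data whose noise covariance varies between classes. Each subject $i\in[n]$ has a fixed unknown label $z_i\in[K]$ and a response vector

$$\mathbf R_i=\theta_{z_i}+\mathbf e_i\in\mathbb R^J. \tag{1}$$

The noise vectors are independent and centered, with $\mathrm{Cov}(\mathbf e_i)=\Sigma_{z_i}$ and

$$\mathbb E\exp(u^\top \mathbf e_i)\le \exp(\sigma_{z_i}^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^J. \tag{2}$$

The coordinates of $\mathbf e_i$ may be dependent, so the model covers binary, polytomous and locally dependent latent class models. Stacking the subjects as rows gives $\mathbf R=\mathbf R^*+\mathbf E$.

The manuscript *Covariance Projected Spectral Method: Exact Recovery and Hypothesis Test of Latent Class in High Dimension*, cited below as CPSM, introduces the algorithm PCW-Clust for this model. Its main result, Theorem 2, is an exponential bound on the misclustering risk. The proof there estimates the centers, the projected covariances, their inverses and their square roots in seven lemmas. It also imports the leave-one-out perturbation theorem of Zhang and Zhou (2022).

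We give a proof based on one short deterministic lemma and two standard concentration inequalities. The statement needs one correction. The proof in CPSM carries an error term of order $\delta_b$, introduced between its equations (90) and (91), which is missing from the printed theorem. We show that the printed theorem is false without an additional term, and we prove it with the smaller term $\delta_b^2$.

## 2 Contributions

1. **A Short Proof of the Risk Upper Bound.** We choose a basis of the empirical singular subspace in which the class means equal their population values exactly. We then express the Mahalanobis distance through norms of affine functions. The triangle inequality now controls the effect of wrong initial labels, with no perturbation of inverses or square roots and no union bound over subsets.

2. **A Direct Leave-One-Out Inequality.** The decoupling that we need follows in a few lines from the eigenvector equation, so no singular subspace perturbation theorem is imported.

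3. **The Corrected Statement at Full Strength.** We keep the exponent of CPSM, with constants free of $n,J,K,\alpha$, the class balance, the condition number and the sub-Gaussian parameters. Its error term $\psi_2$ and its side conditions are not needed. The printed statement follows unchanged unless the signal is badly conditioned, and we give a counterexample in that regime.

## 3 Projected Covariance-adjusted Clustering

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_k(\cdot)$ for the $k$-th largest singular value, and $\lambda_{\min}(\cdot)$ for the smallest. Throughout, $2\le K<\min\{n,J\}$ and $\mathbf R^*$ has rank $K$. The top-$K$ SVDs of $\mathbf R^*$ and $\mathbf R$ are $(\mathbf U,\mathbf D,\mathbf V)$ and $(\widehat{\mathbf U},\widehat{\mathbf D},\widehat{\mathbf V})$. Set

$$\lambda=\lambda_K(\mathbf R^*),\quad \kappa=\frac{\lambda_1(\mathbf R^*)}{\lambda},\quad \bar\sigma=\max_k\sigma_k,\quad \mu_k=\mathbf V^\top\theta_k,\quad \mathbf S_k=\mathbf V^\top\Sigma_k\mathbf V.$$

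Let $\mathcal C_k=\{i:z_i=k\}$ and $n_k=|\mathcal C_k|$, and let $\mathbf E_k$ consist of the rows of $\mathbf E$ in $\mathcal C_k$. Put $m=\min_k n_k$, $M=\max_k n_k$ and $\beta=m/M$, so that $m\ge\beta n/K$. Let $\Delta_k=\min_{a\ne k}\|\theta_a-\theta_k\|$ and $\Delta=\min_k\Delta_k$.

For $a\neq b$, the vector $\mathbf 1_{\mathcal C_a}/n_a-\mathbf 1_{\mathcal C_b}/n_b$ lies in the column space of $\mathbf R^*$, and $\mathbf R^{*\top}$ maps it to $\theta_a-\theta_b$. Hence

$$\lambda\sqrt{n_a^{-1}+n_b^{-1}}\le\|\theta_a-\theta_b\|=\|\mu_a-\mu_b\|\le\kappa\lambda\sqrt{n_a^{-1}+n_b^{-1}}. \tag{3}$$

The loss $l(\widehat z,z)$ is the fraction of wrong labels, minimized over permutations of $[K]$. The letters $c,C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the numbers $\underline\lambda,\bar\lambda,\Gamma$ of Theorem 1. The value of $C$ may change from line to line.

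### 3.2 Algorithm

**Algorithm 1: PCW-Clust (CPSM, Algorithm 3)**

**Input:** $\mathbf R$, $K$ and initial labels $\widehat z^{(0)}$, which may depend on the data.

1. Let $\widehat{\mathcal C}_k=\{i:\widehat z_i^{(0)}=k\}$. Compute the mean $\widehat c_k$ and the covariance $\widehat{\mathbf S}_k$, with divisor $|\widehat{\mathcal C}_k|$, of the points $\widehat{\mathbf V}^\top\mathbf R_i$, $i\in\widehat{\mathcal C}_k$.
2. Output $\widehat z_i\in\arg\min_k\,(\widehat{\mathbf V}^\top\mathbf R_i-\widehat c_k)^\top\widehat{\mathbf S}_k^{-1}(\widehat{\mathbf V}^\top\mathbf R_i-\widehat c_k)$.

CPSM leaves degenerate cases unspecified. We ignore empty classes. If $\widehat{\mathbf S}_k$ is singular, we replace it by $\widehat{\mathbf S}_k+\epsilon\mathbf I$ and take the limit of the score as $\epsilon\downarrow0$.

### 3.3 The Mahalanobis distance and affine functions

Suppose $Y$ has mean $\mu$ and covariance $\mathbf S$. An affine function $f(y)=u_0+u^\top(y-\mu)$ has $\mathbb Ef(Y)^2=u_0^2+u^\top\mathbf Su$. By Cauchy–Schwarz and its equality case,

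$$1+(y-\mu)^\top\mathbf S^{-1}(y-\mu)=\sup_{f\text{ affine}}\frac{f(y)^2}{\mathbb Ef(Y)^2}. \tag{4}$$

With $0/0=0$ and the convention above, this also holds for singular $\mathbf S$. It is the classical variational formula for the Christoffel function of degree one. See Lasserre and Pauwels (2019), and Lasserre (2022) for the use of Christoffel functions in classification. The formula treats the mean and the covariance together. It also shows that Algorithm 1 is unchanged when $\widehat{\mathbf V}$ is replaced by any basis of its column space.

## 4 Risk Upper Bound for PCW-Clust

Chen and Zhang (2021) analyze a covariance-adjusted Lloyd algorithm for Gaussian mixtures, in bounded dimension when the covariances differ. Zhang and Zhou (2022) obtain exponential rates for spectral $K$-means under sub-Gaussian noise. Huang and Gu (2025) obtain sharp rates for an iterative relative of PCW-Clust built on the diagonal-deleted Gram matrix, under Gaussian or block-independent noise. None of these results covers Algorithm 1 under (2) alone.

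We use the quantities of CPSM, reading the free index in its formula for $\delta_s$ as a maximum over classes. With $\eta_{b,a}=\lambda_{\min}(\mathbf S_b^{-1/2}\mathbf S_a^{1/2})$, they are

$$\mathrm{SNR}=\min_{a\ne b}\frac{\eta_{b,a}}{1+\eta_{b,a}}\big\|\mathbf S_a^{-1/2}(\mu_a-\mu_b)\big\|,\qquad \delta_b=\frac{\sqrt n+\bar\sigma^2\sqrt J}{\lambda},$$

$$\delta_s=\bar\sigma^2\sqrt{\frac{K\alpha\log n}{n\beta}}+\frac{\bar\sigma^2K^2}{n\beta}+\frac{\bar\sigma\alpha K}{\beta}\sqrt{\frac\zeta n}+\frac{K\kappa\Delta^2\zeta}{n\beta}+\delta_b^2\left(\bar\sigma^2\sqrt{\frac{(J+\alpha\log n)K}{n\beta}}+\frac{\bar\sigma^2KJ}{n\beta}\right),$$

$$\psi_1=\frac1{\mathrm{SNR}}\left[\big(\bar\sigma\sqrt{K+\log n}+\kappa\Delta\big)\sqrt{\delta_s}+\frac{K\zeta\kappa\Delta}{n\beta}+\frac{\bar\sigma K}{\beta}\sqrt{\frac{n+J}n}\right],$$

$$\psi_2=\frac{\delta_b\sqrt{J+\log n}}{\mathrm{SNR}}\left(\sqrt{\frac{K^2}{n\beta}}+\frac{\bar\sigma\sqrt{K+\alpha\log n}}{\lambda}\right).$$

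**Theorem 1.** *In the model (1)–(2), suppose that $0<\underline\lambda\le\lambda_{\min}(\mathbf S_k)$, $\|\mathbf S_k\|\le\bar\lambda$ and $\|\Sigma_k\|\le\Gamma$ for all $k$. Let $\alpha>1$, and suppose that $nl(\widehat z^{(0)},z)\le\zeta$ with probability at least $1-C_0n^{-\alpha}$. There is a constant $C_*$, depending only on $\underline\lambda,\bar\lambda,\Gamma$, such that for every $\psi_0\ge C_*(\psi_1+\delta_b^2)$,*

$$\mathbb E\,l(\widehat z,z)\le\exp\left(-(1-\psi_0)\min_{k\in[K]}\frac{\lambda_{\min}(\mathbf S_k)}{2\sigma_k^2}\,\mathrm{SNR}^2\right)+(C_0+7)n^{-\alpha}. \tag{5}$$

Appendix A contains the proof.

**Remark.** The proof in CPSM aims at (5) with $\psi_0$ at least of order $\psi_1+\psi_2+\delta_b$, under the side conditions

$$\bar\sigma\sqrt{\frac{K(K+\alpha\log n)}{\beta n}}<1,\qquad\delta_b<\frac12,\qquad\frac{\zeta K}{n\beta}\le\frac1e,\qquad\delta_s<1,\qquad\psi_0\le1. \tag{6}$$

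Theorem 1 implies that statement, since $\delta_b^2\le\delta_b$. The printed theorem instead takes $\psi_0$ to be a constant multiple of $\psi_1+\psi_2$, which we recover as follows.

**Corollary 1.** *If in addition $\kappa^2\le\Delta$, then (5) holds with $\psi_0=C(\psi_1+\psi_2)$, and even with $\psi_0=C\psi_1$.*

## 5 Necessity of an Additional Term

Heterogeneous noise is known to bias empirical eigenspaces (Zhang, Cai and Wu, 2022; Liu, Wang and Wang, 2026). When $\kappa$ is large, such a bias can lower the exponent of PCW-Clust by a fixed factor while $\psi_1+\psi_2$ tends to zero.

**Proposition 1.** *Let $\underline\lambda=\bar\lambda=2$, $\Gamma=3$ and $\alpha>1$. For any $C',C''>0$, there is an instance satisfying the assumptions of Theorem 1 and (6), with $\widehat z^{(0)}=z$ and $\psi_0=C'(\psi_1+\psi_2)$, in which (5) fails even with $C''n^{-\alpha}$ as its last term. This remains true if $1/2$ in (6) is replaced by any smaller positive constant.*

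Corollary 1 and Proposition 1 are proved in Appendix B. We do not claim that $\delta_b^2$ is the smallest possible correction.

# Appendices

## A Proof of Theorem 1

Write

$$\sigma=\bar\sigma,\qquad \ell=\alpha\log n,\qquad\psi=\psi_1+\delta_b^2,\qquad \xi=\min_k\frac{\lambda_{\min}(\mathbf S_k)}{2\sigma_k^2}\mathrm{SNR}^2\asymp\frac{\mathrm{SNR}^2}{\sigma^2}.$$

The bound (5) is trivial when $\psi_0\ge1$. By taking $C_*$ large, we may therefore assume $\psi\le c$ for a sufficiently small $c$.

**Step 1: Consequences of the definitions.** We have $\sigma^2\ge\underline\lambda$ and $\mathrm{SNR}\lesssim\Delta$. Recall that $1/m\le K/(n\beta)$. The last term of $\psi_1$ gives

$$1\lesssim\sigma K/\beta\le\psi\,\mathrm{SNR},\qquad\sigma\sqrt{(n+J)/m}\le\psi\,\mathrm{SNR}. \tag{7}$$

The first term of $\psi_1$, together with $\delta_s\ge\Delta^2\zeta/m$, gives

$$\delta_s\lesssim\psi_1^2\le\psi^2,\qquad\sqrt{\zeta/m}\,\big(\sigma\sqrt{K+\log n}+\kappa\Delta\big)\lesssim\psi. \tag{8}$$

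Set $\nu=\sigma^2\sqrt{(J+\ell)/m}+\sigma^2(J+\ell)/m$. Since $\sigma^2\ell/m\lesssim\sigma^4\ell/m\le\delta_s^2$, the definition of $\delta_s$ yields

$$\sigma^2\sqrt{\ell/m}+\sigma^2(K+\ell)/m+\delta_b^2\nu\lesssim\psi^2. \tag{9}$$

In particular $m\ge2$, $\sigma^4\ell\le n$ and $\zeta/m\lesssim\psi^2$.

**Step 2: Concentration.** We use Lemma 2 with $t=2\ell$. Part (ii), applied to all the $\mathbf e_i$, gives $\|\mathbf E\|^2\lesssim n+\sigma^2\sqrt{n(J+\ell)}+\sigma^2(J+\ell)$. As $\sigma\gtrsim1$ and $\sigma^4\ell\le n$, it follows that

$$\|\mathbf E\|\lesssim\delta_b\lambda,\qquad\|\mathbf E\|\lesssim\sigma\sqrt{n+J}. \tag{10}$$

Next apply part (ii) within each class, and also to the $K$ vectors $n_k^{-1/2}\sum_{i\in\mathcal C_k}\mathbf e_i$. Up to an orthogonal factor on the left, these vectors form the rows of $\mathbf U^\top\mathbf E$. We obtain

$$\|\mathbf E_k\|^2/n_k\lesssim1+\nu,\qquad\|\mathbf U^\top\mathbf E\|^2\lesssim\sigma^2(J+\ell)\le\nu n\le\nu\delta_b^2\lambda^2\lesssim\psi^2\lambda^2. \tag{11}$$

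Finally, apply part (i) to the same $K$ vectors, and part (ii) to the vectors $g_i=\mathbf V^\top\mathbf e_i$ in each class. With $\omega=\sqrt{\sigma^3K/m}$, (9) gives

$$\Big\|\frac1{n_k}\sum_{i\in\mathcal C_k}g_i\Big\|\lesssim\psi,\qquad\Big\|\frac1{n_k}\sum_{i\in\mathcal C_k}g_ig_i^\top-\mathbf S_k\Big\|\lesssim\psi+\omega. \tag{12}$$

Let $\mathcal F$ be the event that (10)–(12) hold for all $k$ and $nl(\widehat z^{(0)},z)\le\zeta$. Then

$$\mathbb P(\mathcal F^c)\le C_0n^{-\alpha}+(5K+4)n^{-2\alpha}\le(C_0+7)n^{-\alpha}.$$

We work on $\mathcal F$ and name the initial classes so that at most $\zeta$ initial labels are wrong.

**Step 3: A basis with exact class means.** Since $\delta_b^2\le\psi\le c$, (10) allows us to use Lemma 1. Let $\mathbf Q=\mathbf I-\mathbf V\mathbf V^\top$. Lemma 1(i), (10) and (11) give

$$s:=\|\mathbf Q\widehat{\mathbf V}\|\lesssim\min\{\psi,\delta_b\}.$$

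The matrix $\mathbf H=\mathbf V^\top\widehat{\mathbf V}$ satisfies $\mathbf H^\top\mathbf H\succeq(1-s^2)\mathbf I$, so $\|\mathbf H^{-1}\|\le1+C\psi$. Put $\mathbf W=\widehat{\mathbf V}\mathbf H^{-1}$. Then $\mathbf V^\top\mathbf W=\mathbf I$. Since $\theta_k=\mathbf V\mu_k$,

$$y_i:=\mathbf W^\top\mathbf R_i=\mu_{z_i}+w_i,\qquad w_i:=\mathbf W^\top\mathbf e_i.$$

Also $\mathbf W-\mathbf V=\mathbf Q\widehat{\mathbf V}\mathbf H^{-1}$, so (9) and (11) imply

$$\|\mathbf E_k(\mathbf W-\mathbf V)\|/\sqrt{n_k}\lesssim s(1+\sqrt\nu)\lesssim\psi. \tag{13}$$

Let $\Pi_i$ be the leave-one-out projector of Lemma 1. It has rank $K$ and is independent of $\mathbf e_i$. Lemma 1(ii), (7) and (10) give

$$\|w_i\|\le(1+C\psi)\|\Pi_i\mathbf e_i\|+C\psi\,\mathrm{SNR}. \tag{14}$$

For an affine function $f(y)=u_0+u^\top(y-\mu_k)$, define

$$N_k(f)^2=u_0^2+u^\top\mathbf S_ku,\qquad\widehat N_k(f)^2=\frac1{|\widehat{\mathcal C}_k|}\sum_{j\in\widehat{\mathcal C}_k}f(y_j)^2.$$

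Set $L_k(y)=\sup_f|f(y)|/N_k(f)$ and $\widehat L_k(y)=\sup_f|f(y)|/\widehat N_k(f)$. By (4), $\widehat z_i$ minimizes $\widehat L_k(y_i)$ over $k$, and

$$L_k(y)^2=1+\|\mathbf S_k^{-1/2}(y-\mu_k)\|^2.$$

In Steps 4 and 5 we assume $\omega\le\psi$. Step 6 shows that otherwise the separation is so large that no error occurs on $\mathcal F$.

**Step 4: Comparison of the two norms.** Apply Lemma 2(i) conditionally on $\Pi_j$ and take a union bound. The event

$$\mathcal G=\Big\{\max_j\|\Pi_j\mathbf e_j\|\le\sigma\big(\sqrt K+\sqrt{2(\xi+\log n)}\big)\Big\}$$

has probability at least $1-e^{-\xi}$. On $\mathcal F\cap\mathcal G$, (8), (14) and $\sigma\sqrt\xi\lesssim\Delta$ give

$$\sqrt{\zeta/m}\,\big(1+\max_j\|w_j\|\big)\lesssim\psi. \tag{15}$$

Take any $k$ and any $f$ with $N_k(f)=1$, so that $|u_0|+\|u\|\lesssim1$. For $A\subset[n]$, write $\|f\|_A^2=n_k^{-1}\sum_{j\in A}f(y_j)^2$. There are three contributions to $\|f\|_{\widehat{\mathcal C}_k}$.

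- *The true class.* For $j\in\mathcal C_k$, we have $f(y_j)=(u_0+u^\top g_j)+u^\top(\mathbf W-\mathbf V)^\top\mathbf e_j$. The first summand has mean square $1+O(\psi)$ by (12). The second has root mean square $O(\psi)$ by (13). Thus $\|f\|_{\mathcal C_k}=1+O(\psi)$.

- *Removed points.* There are at most $\zeta$ of them, and each has $|f(y_j)|\lesssim1+\|w_j\|$. By (15), $\|f\|_{\mathcal C_k\setminus\widehat{\mathcal C}_k}\lesssim\psi$.

- *Added points.* There are at most $\zeta$ of them. By (3), each has $|f(y_j)|\lesssim1+\|w_j\|+\kappa\lambda/\sqrt m$, and $\lambda/\sqrt{n_k}\le\Delta_k$. Hence (15) and (8) give
$$\|f\|_{\widehat{\mathcal C}_k\setminus\mathcal C_k}\lesssim\psi+\kappa\sqrt{\zeta/m}\,\Delta_k\lesssim\psi\Delta_k/\Delta.$$

Since $|\widehat{\mathcal C}_k|/n_k=1+O(\psi)$, the triangle inequality yields $1-C\psi\le\widehat N_k(f)\le1+C\psi\Delta_k/\Delta$. Taking suprema over $f$, we get for every $y$

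$$\frac{L_k(y)}{1+C\psi\Delta_k/\Delta}\le\widehat L_k(y)\le\frac{L_k(y)}{1-C\psi}. \tag{16}$$

**Step 5: An error requires large projected noise.** On $\mathcal F\cap\mathcal G$, suppose that $z_i=a$ and $\widehat z_i=b\ne a$. Put

$$\eta=\eta_{b,a},\qquad d=\|\mathbf S_a^{-1/2}(\mu_a-\mu_b)\|,\qquad r=\|\mathbf S_a^{-1/2}w_i\|.$$

We claim that $r\ge(1-C\psi)\mathrm{SNR}$, and may assume $r\le\mathrm{SNR}$ in proving this. We use the triangle inequality as in (65)–(67) of CPSM. Together with $\widehat L_b(y_i)\le\widehat L_a(y_i)$ and (16), it gives

$$\eta(d-r)\le L_b(y_i)\le(1+C\psi\Delta_b/\Delta)(1+r)\le r+C\psi d.$$

The last inequality uses $1+r\lesssim\Delta$, $\Delta_b\lesssim d$ and $1\lesssim\psi\,\mathrm{SNR}\le\psi d$. Since $\eta\ge(\underline\lambda/\bar\lambda)^{1/2}$, we obtain

$$r\ge(1-C\psi)\frac{\eta d}{1+\eta}\ge(1-C\psi)\mathrm{SNR}.$$

Now $\|w_i\|\ge\lambda_{\min}(\mathbf S_a)^{1/2}r$, so (14) implies $\|\Pi_i\mathbf e_i\|\ge(1-C\psi)\sigma_a\sqrt{2\xi}$. By (7), $\sqrt K\lesssim\psi\sqrt\xi$. After enlarging $C$, an error at $i$ therefore forces

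$$\|\Pi_i\mathbf e_i\|>\sigma_a\big(\sqrt K+(1-C\psi)\sqrt{2\xi}\big).$$

This event does not depend on $b$. By Lemma 2(i), applied conditionally on $\Pi_i$, its probability is at most $e^{-(1-C\psi)^2\xi}$. Averaging over $i$,

$$\mathbb E\,l(\widehat z,z)\le e^{-(1-C\psi)^2\xi}+\mathbb P(\mathcal G^c)+\mathbb P(\mathcal F^c)\le2e^{-(1-2C\psi)\xi}+(C_0+7)n^{-\alpha}.$$

By (7), $\psi\xi\gtrsim1/\psi\ge1$. The factor $2$ can thus be absorbed by increasing $C_*$, which gives (5).

**Step 6: The case $\omega>\psi$.** By (9), (7) and $\beta/\sqrt m\le1/\sqrt M$,

$$\omega^2=\frac{\sigma^2}{\sqrt m}\cdot\frac{\sigma K}{\sqrt m}\lesssim\frac{\psi^3\Delta}{\sqrt M}.$$

Since $\omega>\psi$, it follows that $(1+\omega)\sqrt M\lesssim\psi\Delta$. Then (8) gives $\zeta\lesssim\psi^2m/\Delta^2\lesssim\psi^4$. So $\zeta<1$, and $\widehat{\mathcal C}_k=\mathcal C_k$ for all $k$ on $\mathcal F$. By (12) and (13),

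$$B:=\max_k\|\mathbf E_k\mathbf W\|/\sqrt{n_k}\lesssim1+\omega.$$

Suppose that $z_i=a$ and $\widehat z_i=b\ne a$. Every affine $f$ satisfies $f(y_i)^2\le n_a\widehat N_a(f)^2$, so $\widehat L_b(y_i)\le\widehat L_a(y_i)\le\sqrt M$. Take $f(y)=u^\top(y-\mu_b)$, where $u$ is the unit vector along $\mu_a-\mu_b$. Then $\widehat N_b(f)\le B$ and $\|w_i\|\le\sqrt M B$, whence

$$\Delta\le f(y_i)+\|w_i\|\le2\sqrt M B\lesssim\psi\Delta.$$

This is impossible for small $c$. Thus $\mathbb E\,l(\widehat z,z)\le\mathbb P(\mathcal F^c)$, and (5) holds again. $\square$

## B Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** We may assume $\psi_1\le1$. If $\bar\sigma^2\sqrt J\le\sqrt n$, then $\delta_b^2\le4n/\lambda^2$. Otherwise, the last term of $\delta_s$ gives $\delta_b^2\le\delta_s$, and the first term of $\psi_1$ gives $\delta_s\lesssim\psi_1^2$. By (3) and the last term of $\psi_1$,

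$$\frac n{\lambda^2}\le\frac{2\kappa^2n}{m\Delta^2}\le\frac{2\kappa^2}\Delta\cdot\frac K{\beta\Delta}\lesssim\psi_1.$$

In both cases $\delta_b^2\lesssim\psi_1$, and Theorem 1 applies. $\square$

**Proof of Proposition 1.** Take $K=2$, $J=3$, $n_1=n_2=n/2$ and $\zeta=0$. Fix $\tau>2$, and for $\Delta>2\tau$ let $\theta_1,\theta_2=(\pm\Delta/2,\tau,0)^\top$. In both classes, let the noise have law $\frac12N(0,3\mathbf I)+\frac12N(0,\mathbf A)$ and covariance $\Sigma$, where

$$\mathbf A=\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}2&0&1/4\\0&2&1/4\\1/4&1/4&2\end{pmatrix}.$$

Since $0\prec\mathbf A\prec3\mathbf I$, (2) holds with $\sigma_k^2=3$. We have $\mathbf S_k=2\mathbf I$, $\lambda=\tau\sqrt n$ and $\mathrm{SNR}^2=\Delta^2/8$. As $n\to\infty$,

$$\delta_b\to1/\tau,\qquad\delta_s\to0,\qquad\psi_1\to4\sqrt6/\Delta,\qquad\psi_2\to0.$$

So (6) holds when first $\Delta$ and then $n$ are large. Choosing $\tau$ large meets any smaller threshold for $\delta_b$. The proposed risk bound converges to

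$$\exp\big(-(1-4\sqrt6\,C'/\Delta)\,\Delta^2/24\big). \tag{17}$$

We now compute the limiting risk. Almost surely, $\mathbf R^\top\mathbf R/n\to\mathbf G=\mathrm{diag}(\Delta^2/4,\tau^2,0)+\Sigma$. The second eigenvalue of $\mathbf G$ exceeds $4$ and the third is at most $3$. Let $\mathbf V_\Delta$ be an orthonormal basis of its leading two-dimensional eigenspace, and put

$$o=(1,0,0)^\top,\qquad h=\mathbf V_\Delta(\mathbf V_\Delta^\top\Sigma\mathbf V_\Delta)^{-1}\mathbf V_\Delta^\top o,\qquad\gamma_\Delta=h_1/\|h\|.$$

As $\Delta\to\infty$, the first row of the eigenvector equation shows that the third eigenvector of $\mathbf G$ has first coordinate tending to zero. Its other two coordinates therefore converge, up to sign, to the lower eigenvector of the lower-right $2\times2$ block of $\mathbf G$. Hence the span of $\mathbf V_\Delta$ converges to the span of $o$ and $v=(0,v_2,v_3)^\top$, where $(v_2,v_3)$ is the leading eigenvector of that block. The block is not diagonal, so $v_3\ne0$.

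The limit of $h$ satisfies $h_1>0$ and $v^\top\Sigma h=v^\top o=0$, whereas $v^\top\Sigma o=v_3/4\ne0$. It is therefore not parallel to $o$, and $\gamma_\Delta\to\gamma$ for some $\gamma\in(0,1)$.

Fix a large $\Delta$ and let $n\to\infty$. By the law of large numbers, the difference of the two scores at $x\in\mathbb R^3$ converges almost surely to $2\Delta\,h^\top(x-(\theta_1+\theta_2)/2)$, uniformly on compact sets. The noise is symmetric and has a density, so

$$\lim_{n\to\infty}\mathbb E\,l(\widehat z,z)=\mathbb P\big(h^\top\mathbf e_1>\Delta h_1/2\big)\ge\frac12\,\mathbb P\Big(N(0,1)>\frac{\gamma_\Delta\Delta}{2\sqrt3}\Big).$$

As $\Delta\to\infty$, the logarithm of the right side is asymptotic to $-\gamma^2\Delta^2/24$. Since $\gamma<1$, the limiting risk exceeds (17) for large $\Delta$. $\square$

## C Lemmas

Let $\mathbf R_{-i}$ be $\mathbf R$ with row $i$ deleted. Let $\Pi_i$ be the projector onto $K$ leading eigenvectors of $\mathbf R_{-i}^\top\mathbf R_{-i}$, chosen as a measurable function of $\mathbf R_{-i}$.

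The idea of comparing $\|\widehat{\mathbf V}^\top\mathbf e_i\|$ with $\|\Pi_i\mathbf e_i\|$ is due to Zhang and Zhou (2022), and part (ii) below is a version of what they deduce from their Theorem 2.2. Our proof adapts the argument of Davis and Kahan (1970) to a rank-one update; compare Mao and Wein (2021, Appendix A.4) for a single eigenvector. Part (i) is in the spirit of Cai and Zhang (2018). The normalization $\mathbf V^\top\mathbf W=\mathbf I$ used with it in Step 3 is classical (Stewart and Sun, 1990).

**Lemma 1.** *Suppose $m\ge2$ and $\|\mathbf E\|\le\lambda/3$. Then $\widehat\lambda:=\lambda_K(\mathbf R)\ge2\lambda/3$ and $\rho:=\|\mathbf E\|/\widehat\lambda\le1/2$. Moreover, with $\mathbf Q=\mathbf I-\mathbf V\mathbf V^\top$:*

*(i) $\|\mathbf Q\widehat{\mathbf V}\|\le2\|\mathbf U^\top\mathbf E\|/\widehat\lambda+\rho^2$.*

*(ii) $(1-4\rho^2)\|\widehat{\mathbf V}^\top\mathbf e_i\|\le\|\Pi_i\mathbf e_i\|+8\rho\|\mathbf E\|/\sqrt m$ for every $i$.*

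*Proof.* The first assertions follow from Weyl's inequality. We use

$$\widehat{\mathbf V}=\mathbf R^\top\mathbf R\widehat{\mathbf V}\widehat{\mathbf D}^{-2},\qquad\mathbf T:=\mathbf R^*\widehat{\mathbf V}\widehat{\mathbf D}^{-1}=\widehat{\mathbf U}-\mathbf E\widehat{\mathbf V}\widehat{\mathbf D}^{-1},\qquad\|\mathbf T\|\le2.$$

(i) Since $\mathbf Q\mathbf R^\top=\mathbf Q\mathbf E^\top$ and $\mathbf T=\mathbf U\mathbf U^\top\mathbf T$,

$$\mathbf Q\widehat{\mathbf V}=\mathbf Q\mathbf E^\top\mathbf U\mathbf U^\top\mathbf T\widehat{\mathbf D}^{-1}+\mathbf Q\mathbf E^\top\mathbf E\widehat{\mathbf V}\widehat{\mathbf D}^{-2}.$$

Taking norms proves (i).

(ii) Let $\mathbf P=\mathbf I-\Pi_i$. By Weyl's inequality, $\|\mathbf R_{-i}\mathbf P\|=\lambda_{K+1}(\mathbf R_{-i})\le\|\mathbf E\|$. Choosing $j\ne i$ in the class of $i$, we get

$$\|\mathbf P\mathbf R_i\|\le\|\mathbf P\mathbf R_j\|+\|\mathbf e_i-\mathbf e_j\|\le3\|\mathbf E\|.$$

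Because $\mathbf P$ commutes with $\mathbf R_{-i}^\top\mathbf R_{-i}$, the eigenvector equation gives

$$\mathbf P\widehat{\mathbf V}=(\mathbf R_{-i}\mathbf P)^\top(\mathbf R_{-i}\mathbf P)\,\mathbf P\widehat{\mathbf V}\widehat{\mathbf D}^{-2}+\mathbf P\mathbf R_i\,(\mathbf R_i^\top\widehat{\mathbf V}\widehat{\mathbf D}^{-1})\widehat{\mathbf D}^{-1}.$$

Thus $(1-\rho^2)\|\mathbf P\widehat{\mathbf V}\|\le3\rho\|\mathbf R_i^\top\widehat{\mathbf V}\widehat{\mathbf D}^{-1}\|$. The row $\theta_{z_i}^\top\widehat{\mathbf V}\widehat{\mathbf D}^{-1}$ occurs at least $m$ times in $\mathbf T$, so its norm is at most $2/\sqrt m$. As $1-\rho^2\ge3/4$,

$$\|\mathbf P\widehat{\mathbf V}\|\le4\rho\big(2/\sqrt m+\|\widehat{\mathbf V}^\top\mathbf e_i\|/\widehat\lambda\big).$$

Substituting into $\|\widehat{\mathbf V}^\top\mathbf e_i\|\le\|\Pi_i\mathbf e_i\|+\|\mathbf P\widehat{\mathbf V}\|\,\|\mathbf E\|$ proves (ii). $\square$

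The second lemma collects the standard concentration bounds.

**Lemma 2.** *Let $x_1,\dots,x_N\in\mathbb R^p$ be independent and centered, satisfy (2) with parameter $\sigma$, and have covariances of norm at most $\Gamma$. Let $t>0$.*

*(i) For a fixed orthogonal projector $\Pi$ of rank $K$, $\ \mathbb P\big(\|\Pi x_1\|>\sigma(\sqrt K+\sqrt{2t})\big)\le e^{-t}$.*

*(ii) With probability at least $1-2e^{-t}$,*

$$\Big\|\frac1N\sum_j(x_jx_j^\top-\mathbb Ex_jx_j^\top)\Big\|\lesssim\sqrt{\frac{\sigma^3(p+t)}N}+\frac{\sigma^2(p+t)}N.$$

*Proof.* For a projector, the inequality of Hsu, Kakade and Zhang (2012) reads $\mathbb P\big(\|\Pi x_1\|^2>\sigma^2(K+2\sqrt{Kt}+2t)\big)\le e^{-t}$. This implies (i).

For (ii), we use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If independent variables $Z_j$ satisfy $\mathbb E|Z_j|^q\le\frac{q!}2vb^{q-2}$ for all integers $q\ge2$, then

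$$\mathbb P\Big(\Big|\frac1N\sum_j(Z_j-\mathbb EZ_j)\Big|>\sqrt{2vr/N}+br/N\Big)\le2e^{-r}.$$

Fix a unit vector $u$ and let $X=u^\top x_j$. Integrating the sub-Gaussian tail gives $\mathbb EX^{2q}\le2(2\sigma^2)^qq!$. By Cauchy–Schwarz and $(2q)!\le4^q(q!)^2$,

$$\mathbb EX^{2q}\le(\mathbb EX^2\,\mathbb EX^{4q-2})^{1/2}\le\sqrt\Gamma\,4^q\sigma^{2q-1}q!.$$

So Bernstein's inequality applies to $Z_j=(u^\top x_j)^2$ with $v=32\sqrt\Gamma\sigma^3$ and $b=4\sigma^2$. The unit sphere has a $1/4$-net of at most $9^p$ points, and every symmetric $\mathbf A$ satisfies $\|\mathbf A\|\le2\max_u|u^\top\mathbf Au|$ over this net (Vershynin, 2018, Sections 4.2 and 4.4). A union bound with $r=t+p\log9$ proves (ii). $\square$

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *The Annals of Statistics*, 46(1):60–89.

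Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

CPSM. *Covariance Projected Spectral Method: Exact Recovery and Hypothesis Test of Latent Class in High Dimension*. Manuscript.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. arXiv:2502.02580.

Lasserre, J.-B. (2022). On the Christoffel function and classification in data analysis. arXiv:2203.14571.

Lasserre, J.-B. and Pauwels, E. (2019). The empirical Christoffel function with applications in data analysis. *Advances in Computational Mathematics*, 45. arXiv:1701.02886.

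Liu, F., Wang, K., and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Stewart, G. W. and Sun, J.-G. (1990). *Matrix Perturbation Theory*. Academic Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, A. R., Cai, T. T., and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *The Annals of Statistics*, 50(1):53–80.

Zhang, A. Y. and Zhou, H. H. (2022). Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855.
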